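# CONDITION NUMBERS AND PARALLEL TIME IN BOUND CONSTRAINED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Accelerated gradient projection minimizes a convex quadratic with condition number $\kappa$ over the nonnegative orthant, to relative accuracy $\epsilon$, in about $\sqrt\kappa\log(1/\epsilon)$ iterations. We prove that this problem is equivalent to the evaluation of arbitrary Boolean circuits of depth $\sqrt\kappa\log(1/\epsilon)$, up to polylogarithmic factors in depth and a quasi-polynomial increase in size. The Hessian is given explicitly, so no oracle model is involved. A conditional lower bound follows. Assume that, for some $\theta>0$, some polynomial time problem cannot be decided in work space $O(N^\theta)$ on inputs of length $N$. Then no method whose iterations have polylogarithmic parallel depth can reach a fixed accuracy, or identify the active constraints at a nondegenerate solution, in $\kappa^{1/2-\delta}(\log N)^{O(1)}$ iterations with $\delta>0$. This covers finite precision trust region, active set, and interior point iterations that solve Newton systems.

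*Key words:* Bound constraints, quadratic programming, identification of active constraints, Newton's method, gradient projection, condition number, parallel complexity.

## 1. Introduction

Consider the strictly convex quadratic program

$$\min\{f(x):x\ge0\},\qquad f(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle,\qquad I\preceq Q\preceq\kappa I, \tag{1.1}$$

in $n$ variables, and let $x^*$ be its solution. Without the bounds, one Newton step solves the problem. Burke, Moré and Toraldo (1990) showed that trust region methods which retain the constraints selected by a gradient projection step identify the active constraints at a nondegenerate solution after finitely many iterations. From then on Newton's method applies. The cost of (1.1) is therefore the cost of identification, and their theory does not estimate it.

Accelerated gradient projection, which solves no linear systems, finds a point with

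$$\|x-x^*\|\le\epsilon\|x^*\| \tag{1.2}$$

in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations. We ask whether Newton steps, or any other use of the entries of $Q$, can give an essentially smaller iteration bound if the bound may depend only polylogarithmically on the size of the problem.

The classical lower bounds do not answer this question. The bound of Nemirovsky and Yudin (1983), and its versions for randomized methods by Dereziński, Epperly and Meyer (2026) and Shamir (2026), count matrix-vector products, and their hard problems are solved by a single linear system. Bounds for second order oracles, such as those of Arjevani, Shamir and Shiff (2019), require nonquadratic functions. Todd and Ye (1996) and De Loera, Haddock and Rademacher (2020) give lower bounds for particular interior point and active set methods.

We use a property that Newton-type iterations share. Projections onto the orthant, projected searches, and linear solves can all be carried out in polylogarithmic parallel time, so a method with few iterations is a fast parallel algorithm. Section 2 makes this precise. There we measure parallel time in *rounds*, each of polylogarithmic depth, and note that (1.2) can be achieved in $\sqrt\kappa\log(1/\epsilon)$ rounds.

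Sections 3, 4 and 5 establish the converse. The main result is Theorem 5.3. For $\kappa\ge260$ and $\epsilon\le1/16$, it encodes any Boolean circuit of depth $T$ and width $W$ in a problem (1.1) with $n\le T\kappa^{O(\log W)}$ variables, provided

$$\sqrt\kappa\,\log(1/\epsilon)\ge C\,T\log W\log\kappa$$

for an absolute constant $C$. The solution is nondegenerate. The value of the circuit can be read from the active set, or from any point that satisfies (1.2).

Section 6 draws the consequences. Theorem 6.1 is an unconditional dichotomy for parallel algorithms of quasi-polynomial size. Either the exponent $1/2$ of $\kappa$ is optimal, even for $\epsilon=1/16$, or every circuit of depth $T$ can be evaluated in $T^\theta$ rounds for every $\theta>0$. The second alternative contradicts the following hypothesis.

**(H)** For some $\theta>0$, some decision problem that is solvable in polynomial time cannot be solved in work space $O(N^\theta)$ on inputs of length $N$.

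Corollary 6.2 thus shows that, under (H), Newton steps do not improve the exponent of accelerated gradient projection. For comparison with (H), the simulation of Williams (2025) reduces time $t$ to space $O(\sqrt{t\log t})$, while the failure of (H) would give arbitrarily small powers of $t$.

Reductions from circuits to linear programs go back to Dobkin, Lipton and Reiss (1979); see Serna (1991) for approximate solutions. In a gate by gate reduction an error can grow by a constant factor in each layer. This accounts for the factor $\log(1/\epsilon)$, but not for a power of $\kappa$.

We avoid this growth with the sum-check technique of Lund, Fortnow, Karloff and Nisan (1992), applied layer by layer as in Fortnow and Lund (1993) and Goldwasser, Kalai and Rothblum (2015). The connection between space bounded interactive proofs and linear programs is due to Condon (1989). These ideas already yield linear programs that simulate a computation without exponential error growth. Our contribution is the Euclidean construction that gives the exact exponent. A direct translation of a sum-check step has too large a norm, and Section 4 replaces it by operators of norm at most $\sqrt2$.

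The results have three limitations. The lower bounds are conditional, and Theorem 6.1 shows that removing the condition amounts to proving a lower bound on circuit depth. They concern iterations and parallel time, not total arithmetic. Finally, the dimension in our construction is quasi-polynomial, so we obtain no lower bound that is a power of $n$. In particular, we do not decide whether the interior point bound of order $\sqrt n$ can be improved in general, as Vladu (2025) has done for M-matrices.

## 2. Parallel algorithms

Logarithms are to base 2. Each instance comes with a bound $N\ge4$ on the number of input bits and on its integer parameters. We write $\operatorname{polylog}N$ for $(\log N)^{O(1)}$, and call $2^{\operatorname{polylog}N}$ *quasi-polynomial*.

In the *minimization problem* the input consists of rational $Q$ and $c$ as in (1.1). The parameters are integers $\kappa$ and $b\ge4$, and the output must satisfy (1.2) with $\epsilon=2^{-b}$.

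**Definition.** Let $D\ge1$ be a function of the parameters. A problem is solved in $D$ *rounds* if, for each $N$ and each value of the parameters, it is solved by a Boolean circuit with fan-in two, quasi-polynomial size, and depth $D\operatorname{polylog}N$, and this circuit can be generated in work space $\operatorname{polylog}N$.

If $N'$ is quasi-polynomial in $N$ then $\operatorname{polylog}N'$ is $\operatorname{polylog}N$. Hence a fixed number of such algorithms can be composed.

We use two standard facts. Rational arithmetic, iterated sums and products, sorting, and the multiplication and inversion of rational matrices take one round (Csanky, 1976; Borodin, Cook and Pippenger, 1983). A problem solved in $D$ rounds can be solved in work space $D\operatorname{polylog}N$ (Borodin, 1977).

A *parallel iterative method* keeps a state of $N^{O(1)}$ bits, and computes the initial state, and each state from its predecessor and the data, in one round. It solves a problem within $k$ iterations if every state from the $k$th on contains a correct answer.

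An iteration may, for example, search the whole projected gradient path, solve Newton systems on polynomially many faces, or solve a barrier Newton system. It may also compute a new scaling or preconditioner by any one-round procedure. We only require that the results be rounded to polynomially many bits. A step that solves an inequality constrained subproblem by an inner method is charged for its inner iterations.

**Theorem 2.1.** *The minimization problem can be solved in $\sqrt\kappa\log(1/\epsilon)$ rounds.*

**Proof.** Let $\sigma=\lceil\sqrt\kappa\,\rceil$, let $P$ be the projection onto the orthant, and set $x_0=y_0=0$ and

$$x_{k+1}=P\bigl(y_k-\sigma^{-2}\nabla f(y_k)\bigr),\qquad y_{k+1}=x_{k+1}+\frac{\sigma-1}{\sigma+1}(x_{k+1}-x_k).$$

This is Nesterov's method, and Theorem 10.42 of Beck (2017) gives

$$f(x_k)-f(x^*)\le(1-1/\sigma)^k\bigl(f(0)-f(x^*)+\tfrac12\|x^*\|^2\bigr).$$

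Complementarity implies that $f(0)-f(x^*)=\frac12\langle x^*,Qx^*\rangle$. Hence

$$\|x_k-x^*\|^2\le(\kappa+1)(1-1/\sigma)^k\|x^*\|^2,$$

and $O(\sigma(b+\log\kappa))$ iterations give relative accuracy $\epsilon/2$.

If $c\ge0$ then $x^*$ and all the iterates vanish. Otherwise $Qx^*+c\ge0$ shows that $\|x^*\|\ge2^{-N}/\kappa$. An error grows by a factor of at most 3 in each iteration, so rounding to $N^{O(1)}$ bits preserves (1.2). Each iteration then takes one round, and the factor $\log\kappa$ is absorbed in $\operatorname{polylog}N$. $\square$

A *layered circuit* of depth $T\ge1$ and width $W=2^m\ge2$ takes an input $v_0\in\{0,1\}^W$ and computes $v_1,\dots,v_T\in\{0,1\}^W$. Each component of $v_t$ is a copy of one component of $v_{t-1}$ or the NAND of two. The first component is always 1, and the *value* of the circuit is the last component of $v_T$. The *evaluation problem*, with parameter $T$, asks for this value given the circuit and $v_0$.

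Any circuit of size $S$ and depth $D$ can be put in this form with $W=O(S)$ and $T=O(D)$. We write it with NAND gates and, in every layer, copy the inputs and update all the gates simultaneously. Several outputs can be treated in parallel.

**Lemma 2.2.** *If the evaluation problem can be solved in $T^\theta$ rounds for some $\theta<1$, then it can be solved in $T^\theta$ rounds for every $\theta>0$.*

**Proof.** We may assume that $\theta$ is rational and positive. The algorithm is itself a circuit of quasi-polynomial size and depth $T^\theta\operatorname{polylog}N$. Put it in layered form, and evaluate it by the same algorithm. This solves the original problem in $T^{\theta^2}$ rounds. Repeat a fixed number of times. $\square$

## 3. Tables and links

In this section we describe a kind of computation that a quadratic program can carry out. Consider one circuit and let its input $v_0$ vary. An object is *fixed* if it does not depend on $v_0$.

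A *table* is a function $\ell:R\to\Sigma$, which may depend on $v_0$, from a fixed finite set of *positions* to a fixed finite set of *labels*. Its *space* $H$ consists of the real functions on $R\times\Sigma$, with the inner product

$$(w,w')=\frac1{\#R}\sum_{r,a}w(r,a)\,w'(r,a) \tag{3.1}$$

and norm $|\cdot|$. Its *indicator* $e\in H$ is 1 on the graph $\{(r,\ell(r))\}$ and 0 elsewhere. Thus $|e|=1$. Operator norms and adjoints refer to these inner products.

**Definition.** Let $\ell$ and $\ell'$ be tables with spaces $H,H'$ and indicators $e,e'$. A *link* from $\ell$ to $\ell'$ with tolerance $\eta$ is a pair of fixed linear maps $A:H\to Y$ and $B:H'\to Y$ into a Euclidean space $Y$, each of norm at most $\sqrt2$, such that for every input:

(a) $Ae=Be'$. We denote this vector by $u$.

(b) $A^*u$ equals 1 on the graph of $\ell$ and is at least $-\eta$ elsewhere.

(c) $B^*u$ equals 1 on the graph of $\ell'$ and is at most $\eta$ elsewhere.

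A *chain* is a sequence of tables $\ell_k:R_k\to\Sigma_k$, $0\le k\le K$, with a link $(A_k,B_k)$ from $\ell_{k-1}$ to $\ell_k$ for each $k\ge1$.

The next result shows that a quadratic program which is given only the first table finds all the others. Along the indicators, the quadratic is a tridiagonal form like the one used for oracle bounds by Nesterov (2004).

**Theorem 3.1.** *Let $s\ge2$ be an integer, and let $\ell_0,\dots,\ell_K$ be a chain with $K\ge1$ and tolerance $\eta\le1/(8s)$. Set $t_k=(1-1/s)^k$, and let $\rho_k$ be the power of 2 with $\#R_k\le\rho_k^2<4\#R_k$. There is a problem (1.1), with one variable for each $k$ and each $(r,a)\in R_k\times\Sigma_k$, that has the following properties.*

(a) *The matrix $Q$ is fixed and $I\preceq Q\preceq65s^2I$. The vector $c$ depends on the input only through $\ell_0$.*

(b) *The $k$th block of $x^*$ is $t_ke_k/\rho_k$, where $e_k$ is the indicator of $\ell_k$. Moreover, $\|x^*\|^2\le s$.*

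(c) *For every $i$, $\;x_i^*+\partial_if(x^*)\ge t_K/(2\sqrt n)$.*

**Proof.** Let $\mu=1/(2s^2)$. Set $\delta_k=t_{k-1}-t_k=t_{k-1}/s$ for $1\le k\le K$, and $\delta_0=\delta_{K+1}=0$. With $\mathbf 1$ denoting a constant function, define

$$c_0=\mathbf 1-(1+\delta_1+\mu)e_0,\qquad c_k=(\delta_k-\delta_{k+1}-\mu t_k)\mathbf 1,\quad1\le k\le K,$$

and

$$\Phi(w)=\frac12\sum_{k=1}^K|A_kw_{k-1}-B_kw_k|^2+\frac\mu2\sum_{k=0}^K|w_k|^2+\sum_{k=0}^K(c_k,w_k). \tag{3.2}$$

We claim that $w_k^*=t_ke_k$ minimizes $\Phi$ on $w\ge0$. At this point the residual of the $k$th link is $\delta_ku_k$, where $u_k=A_ke_{k-1}=B_ke_k$. The $k$th block of the gradient with respect to (3.1) is therefore

$$g_k=\delta_{k+1}A_{k+1}^*u_{k+1}-\delta_kB_k^*u_k+\mμ t_ke_k+c_k,$$

where a term is omitted if its $\delta$ is zero. The definitions of a link and of $c_k$ show that $g_k$ vanishes on the graph of $\ell_k$.

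Now consider a component off the graph. If $k\ge1$ then $\delta_k-\delta_{k+1}\ge t_{k-1}/s^2$, and thus $c_k\ge\mu t_{k-1}$. It follows that

$$g_k\ge\mu t_{k-1}-\eta(\delta_k+\delta_{k+1})\ge\mu t_{k-1}-\frac{t_{k-1}}{4s^2}\ge\frac{\mu t_K}2. \tag{3.3}$$

If $k=0$ then $g_0\ge1-\eta\delta_1\ge\mu t_K/2$ as well. Hence $w^*$ satisfies the Kuhn–Tucker conditions, and it is the unique minimizer because $\Phi$ is strictly convex.

Finally, set $w_k=\rho_kx_k$ and $f(x)=\Phi(w)/\mu$. The choice of $\rho_k$ gives $\|x_k\|^2\le|w_k|^2\le4\|x_k\|^2$. Since

$$|A_kw_{k-1}-B_kw_k|^2\le4\bigl(|w_{k-1}|^2+|w_k|^2\bigr),$$

the eigenvalues of $Q$ lie between 1 and $4(8+\mu)/\mu=64s^2+4\le65s^2$. This proves (a). Part (b) holds because $\|x^*\|^2\le\sum t_k^2\le s$.

A positive component of $x^*$ is at least $t_K/(2\sqrt n)$. The Euclidean gradient of $f$ at $x^*$ has blocks $\rho_kg_k/(\mu\,\#R_k)$, so (3.3) gives the same bound for the multipliers of the active constraints. This proves (c). $\square$

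The amplitudes $t_k$ fall by only a constant factor over $s$ links, while the condition number is $O(s^2)$. It remains to simulate a layer of a circuit with a polylogarithmic number of links.

## 4. Elementary links

Let $q\ge4$ be a power of 2, let $F$ be the field with $q$ elements, and let $F^\times=F\setminus\{0\}$. All links in this section and the next have tolerance

$$\eta=\frac1{q-1}.$$

We also set $\nu=(1+\eta)^{1/2}$, so that $\nu^2=q/(q-1)$ and $\nu^4\le2$.

Squaring is an automorphism of $F$. Thus $\sqrt a$ is uniquely defined, and is additive and multiplicative in $a$. The trace $\operatorname{Tr}:F\to\{0,1\}$ satisfies $\operatorname{Tr}(a^2)=\operatorname{Tr}(a)$. If $\chi(a)=(-1)^{\operatorname{Tr}(a)}$, then $\chi(a+a')=\chi(a)\chi(a')$, and $\sum_{\xi\in F}\chi(a\xi)=0$ for $a\ne0$.

The first two operations add an argument to a table and change its labels.

**Lemma 4.1.** *Let $\ell:R\to\Sigma$ be a table.*

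(a) *For any fixed finite nonempty set $R'$, there is a link from $\ell$ to the table $(r,r')\mapsto\ell(r)$ on $R\times R'$.*

(b) *If $\#\Sigma=2^j$ and the maps $\pi_r:\Sigma\to\Sigma'$ are fixed, there is a chain of $j+1$ links from $\ell$ to $r\mapsto\pi_r(\ell(r))$. Its tables have position set $R$ and at most $\#\Sigma\,\#\Sigma'$ labels.*

**Proof.** In both parts we take $Y=H'$ and $B=I$, so that $B^*u=e'$. For (a), let $(Aw)(r,r',a)=w(r,a)$. Then $A$ is an isometry and $A^*u=e$.

For (b), first assume that every $\pi_r$ is at most two-to-one, and let

$$(Aw)(r,a')=\sum_{a:\,\pi_r(a)=a'}w(r,a).$$

Then $A$ has norm at most $\sqrt2$, and $Ae=e'$. Moreover, $(A^*u)(r,a)=e'(r,\pi_r(a))$ is nonnegative and equals 1 on the graph of $\ell$. Thus one link suffices.

In general, apply the injective map $a\mapsto(\pi_r(a),a)$, and then delete the $j$ bits of the second component one at a time. $\square$

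We refer to these operations as *padding* and *relabeling*. The next operation recovers an affine function from its values, while carrying along an additional label $p$.

In the next two proofs, $\Pi$ denotes the orthogonal projection that subtracts from a function its mean over the last argument, which ranges over $F$.

**Lemma 4.2.** *Let $p$, $a_0$ and $a_1$ be tables on $R$, where $a_0$ and $a_1$ have labels in $F$. There is a link from*

$$\ell(r,\gamma)=\bigl(p(r),\,a_0(r)+\gamma a_1(r)\bigr),\qquad\gamma\in F^\times,$$

*to $\ell'(r)=(p(r),a_0(r),a_1(r))$.*

**Proof.** Define $M:H'\to H$ by

$$(Mw)(r,\gamma,p,a)=\sum_{\alpha_0+\gamma\alpha_1=a}w(r,p,\alpha_0,\alpha_1),$$

and let $Y=H$, $A=\nu\Pi$ and $B=\nu\Pi M$. Since $Me'=e$, we have $Ae=Be'$. The function $A^*u=\nu^2\Pi e$ equals 1 on the graph of $\ell$ and takes the values $-\eta$ and 0 elsewhere.

The value of $B^*u$ at $(r,p,\alpha_0,\alpha_1)$ is zero unless $p=p(r)$. In that case it is

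$$\nu^2\Bigl(\frac{J}{q-1}-\frac1q\Bigr),$$

where $J$ is the number of $\gamma\in F^\times$ with $\alpha_0+\gamma\alpha_1=a_0(r)+\gamma a_1(r)$. On the graph of $\ell'$ we have $J=q-1$, and the value is 1. Elsewhere $J\le1$, and the value is at most $\eta^2$.

To bound the norm of $B$, fix $r$ and $p$ and regard $w$ as a function on $F^2$. Two distinct points of $F^2$ give the same value of $\alpha_0+\gamma\alpha_1$ for exactly one $\gamma\in F$ if their second coordinates differ, and for no $\gamma$ otherwise. Hence

$$\sum_{\gamma\in F}\Bigl[\sum_a\Bigl(\sum_{\alpha_0+\gamma\alpha_1=a}w(\alpha)\Bigr)^2-\frac1q\Bigl(\sum_\alpha w(\alpha)\Bigr)^2\Bigr]=q\sum_\alpha w(\alpha)^2-\sum_{\alpha_1}\Bigl(\sum_{\alpha_0}w(\alpha)\Bigr)^2.$$

Each bracket is nonnegative, and for $\gamma\ne0$ it is the sum over $a$ of the squares of $\Pi Mw$. Discarding $\gamma=0$ and summing over $r$ and $p$ gives $|\Pi Mw|^2\le\nu^2|w|^2$. Thus $B$ has norm at most $\nu^2\le\sqrt2$. $\square$

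A sum-check step requires the recovery of a quadratic polynomial from its values, and no single link can do this for large $q$. To see why, take one position. Each of the $q^3$ coordinate vectors of $H'$ would be mapped by $B$ to a unit vector in the range of $A$, which has dimension at most $q^2$. The norm of $B$ would then be at least $\sqrt q$. Since Theorem 3.1 needs $q$ of order $s$, the bound on the condition number would become $s^3$.

We get around this obstacle by using the additivity of $\xi\mapsto\xi^2$. A Fourier transform, as in the procedure of Bernstein and Vazirani (1997), takes the indicator of a quadratic polynomial to another sparse vector whose entries have signs. The bound constraints then separate the positive and negative entries.

**Lemma 4.3.** *Let $a_0$, $a_1$ and $a_2$ be tables on $R$ with labels in $F$. There is a link from*

$$\ell(r,\xi)=a_0(r)+a_1(r)\xi+a_2(r)\xi^2,\qquad\xi\in F,$$

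*to*

$$\ell'(r,\beta)=\Bigl(\sqrt{a_2(r)}+\beta a_1(r),\ \operatorname{Tr}\bigl(\beta^2a_0(r)\bigr)\Bigr),\qquad\beta\in F^\times.$$

**Proof.** Let $Y$ be the space (3.1) for positions $R\times F^\times$ and labels $F$, and define

$$(Aw)(r,\beta,\tau)=\frac1q\sum_{\xi,a\in F}\chi(\beta^2a+\beta\tau\xi)\,w(r,\xi,a),$$

$$(Bw')(r,\beta,\tau)=w'(r,\beta,\tau,0)-w'(r,\beta,\tau,1).$$

The identity $\operatorname{Tr}(a^2)=\operatorname{Tr}(a)$ gives $\chi(\beta^2a_2\xi^2)=\chi(\beta\sqrt{a_2}\,\xi)$. Therefore

$$(Ae)(r,\beta,\tau)=\chi(\beta^2a_0)\,\frac1q\sum_\xi\chi\bigl(\beta(\beta a_1+\sqrt{a_2}+\tau)\xi\bigr).$$

This is $\chi(\beta^2a_0)$ if $\tau=\sqrt{a_2}+\beta a_1$, and is zero otherwise. Hence $Ae=Be'$.

The map $(\beta,\tau)\mapsto(\beta^2,\beta\tau)$ is a bijection of $F^\times\times F$. For each $r$, the rows of $A$ are thus the characters of $F^2$ that are not constant in $a$, scaled to unit Euclidean length. They form an orthonormal basis of the range of $\Pi$. The weights in (3.1) for $H$ and $Y$ differ by the factor $\nu^2$, so

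$$A^*A=\nu^2\Pi.$$

It follows that $A$ has norm $\nu$, and that $A^*u=\nu^2\Pi e$ equals 1 on the graph of $\ell$ and $-\eta$ elsewhere.

Finally, $B$ has norm $\sqrt2$, and $(B^*u)(r,\beta,\tau,i)=(-1)^iu(r,\beta,\tau)$. This equals 1 on the graph of $\ell'$, and is 0 or $-1$ elsewhere. $\square$

Lemmas 4.2 and 4.3 together recover $a_1$ and $a_2$, but not $a_0$. We obtain all three coefficients of a quadratic form by restricting it to a family of lines. Let $\Lambda=F^\times\times F$, and define $\varphi:\Lambda\to F^2$ by

$$\varphi(\gamma,\xi)=(1+\gamma\xi,\ \xi). \tag{4.1}$$

**Lemma 4.4.** *Let $g_r(\alpha,\alpha')=g_0\alpha^2+g_1\alpha\alpha'+g_2\alpha'^2$, where $g_0,g_1,g_2$ are tables on $R$ with labels in $F$. There is a chain of $O(\log q)$ links from the table $(r,d)\mapsto g_r(\varphi(d))$ on $R\times\Lambda$ to the table*

$$r\mapsto g_r(1,0)+g_r(0,1).$$

*Its tables have at most $q^2\#R$ positions and at most $q^4$ labels.*

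**Proof.** In characteristic 2,

$$g_r(1+\gamma\xi,\xi)=g_0+g_1\xi+h\xi^2,\qquad h=g_0\gamma^2+g_1\gamma+g_2.$$

Apply Lemma 4.3 with $(r,\gamma)$ in place of $r$, and delete the trace bit by relabeling. The result is the table $(r,\gamma,\beta)\mapsto\sqrt h+\beta g_1$. Lemma 4.2, with no additional label, then gives

$$(r,\gamma)\mapsto(\sqrt h,\ g_1).$$

Since $\sqrt h+\sqrt{\gamma g_1}=\sqrt{g_2}+\gamma\sqrt{g_0}$, relabeling gives

$$(r,\gamma)\mapsto\bigl(g_1,\ \sqrt{g_2}+\gamma\sqrt{g_0}\bigr).$$

A second use of Lemma 4.2, now with $p=g_1$, gives $r\mapsto(g_1,\sqrt{g_2},\sqrt{g_0})$. A final relabeling gives $g_0+g_2$. The bounds on the size of the chain follow from Lemma 4.1. $\square$

## 5. Simulation of circuits

We now assemble the links of Section 4. For $y,z\in F^{2^j}$ write $y\cdot z=\sum y_iz_i$. Extend (4.1) to $d=(d_1,\dots,d_j)\in\Lambda^j$ by

$$\varphi(d)=\varphi(d_1)\otimes\dots\otimes\varphi(d_j)\in F^{2^j}.$$

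The *code* of $z\in F^{2^j}$ is the table $d\mapsto\varphi(d)\cdot z$ on $\Lambda^j$. The following lemma is our version of the sum-check procedure.

**Lemma 5.1.** *Let $j\ge1$ and let $y:R\to F^{2^j}$ be fixed. There is a chain of $O(j\log q)$ links from the code of $z$ to the table $r\mapsto y(r)\cdot z$. Its tables have at most $q^{2j}\#R$ positions and at most $q^4$ labels.*

**Proof.** Pad the code of $z$ with the argument $r$, and relabel by multiplying by the fixed element $\varphi(d)\cdot y(r)$. This gives

$$(r,d)\mapsto\bigl(\varphi(d)\cdot y\bigr)\bigl(\varphi(d)\cdot z\bigr),\qquad d\in\Lambda^j. \tag{5.1}$$

We prove by induction that $j$ applications of Lemma 4.4 lead from (5.1) to $r\mapsto y\cdot z$, even if both $y$ and $z$ depend on $r$. For $j=0$ there is nothing to prove.

For $j\ge1$, split the vectors into halves, $y=(y_0,y_1)$ and $z=(z_0,z_1)$, and let $(\alpha,\alpha')=\varphi(d_1)$. Then

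$$\varphi(d)\cdot y=\varphi(d_2,\dots,d_j)\cdot(\alpha y_0+\alpha'y_1),$$

and similarly for $z$. The induction hypothesis, with $(r,d_1)$ in place of $r$, leads to the table $(r,d_1)\mapsto g_r(\varphi(d_1))$, where

$$g_r(\alpha,\alpha')=(\alpha y_0+\alpha'y_1)\cdot(\alpha z_0+\alpha'z_1).$$

This is a quadratic form with $g_r(1,0)+g_r(0,1)=y\cdot z$. Lemma 4.4 completes the induction. $\square$

Note that the argument $d$ has disappeared at the end of this chain. For this reason the tables do not grow from one layer of the circuit to the next.

**Lemma 5.2.** *For any layered circuit of depth $T$ and width $W=2^m$, there is a chain of $O(Tm\log q)$ links from the code of $v_0$ to a table with one position, whose label is the value of the circuit. The space of each table has dimension at most $q^{6m+5}$.*

**Proof.** Regard bits as elements of $F$. A copy of the bit $a$ is $a^2$, and the NAND of $a$ and $a'$ is $1\cdot1+aa'$. Since the first component of $v_{t-1}$ is 1, there is a fixed $W\times W^2$ matrix $G_t$ with

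$$v_t=G_t(v_{t-1}\otimes v_{t-1}).$$

Start from the code of $v=v_{t-1}$. Lemma 5.1, with $y(d,d',\gamma)=\varphi(d)+\gamma\varphi(d')$ on $\Lambda^m\times\Lambda^m\times F^\times$, gives

$$(d,d',\gamma)\mapsto\varphi(d)\cdot v+\gamma\,\varphi(d')\cdot v.$$

Lemma 4.2 then gives $(d,d')\mapsto(\varphi(d)\cdot v,\ \varphi(d')\cdot v)$. Relabel by the product of the two components. The result is the code of $v\otimes v$. Lemma 5.1, with $j=2m$ and $y(d'')=G_t^{\mathsf T}\varphi(d'')$ on $\Lambda^m$, now gives the code of $v_t$.

This takes $O(m\log q)$ links, and the tables have at most $q^{6m+1}$ positions and $q^4$ labels. After $T$ layers, apply Lemma 5.1 once more, with $y$ the last coordinate vector. $\square$

We can now prove the main result.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let a layered circuit of depth $T$ and width $W$ be given together with its input. Let $\kappa\ge260$ and $b\ge4$ be integers, set $\epsilon=2^{-b}$, and assume that*

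$$\sqrt\kappa\,\log(1/\epsilon)\ge C\,T\log W\log\kappa. \tag{5.2}$$

*Let $N$ bound $\kappa$, $b$, and the length of the description of the circuit and its input. Then a problem (1.1) with rational data and $\kappa\le n\le T\kappa^{C\log W}$ can be constructed in one round such that:*

(a) *The matrix $Q$ does not depend on the input of the circuit.*

(b) *For every $i$, $\;x_i^*+\partial_if(x^*)\ge\epsilon\|x^*\|/n>0$.*

(c) *A designated constraint is active at $x^*$ if and only if the value of the circuit is 0.*

(d) *There is a fixed linear function $\psi$, with coefficients in $\{-1,0,1\}$, such that for every $x$ satisfying (1.2) the value of the circuit is 1 if and only if $\psi(x)>0$.*

**Proof.** Let $s=\lfloor\sqrt{\kappa/65}\rfloor$, so that $s\ge2$ and $s\ge\sqrt\kappa/13$. Let $q$ be the least power of 2 that exceeds $8s$. Then $q\le16s\le\kappa$ and $\eta\le1/(8s)$.

Let $K_0$ be the number of links in the chain of Lemma 5.2. If $C$ is large enough, (5.2) implies that $K_0\le sb/8$. Append $s$ copies of the last table by means of Lemma 4.1(a), so that $K=K_0+s$, and apply Theorem 3.1. We obtain $I\preceq Q\preceq65s^2I\preceq\kappa I$, and (a) holds.

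The upper bound on $n$ follows from $n\le(K+1)q^{6m+5}$. The first table alone has at least $(q-1)q^2>512s^3>\kappa$ variables, which gives the lower bound.

Since $(1-1/s)^s\ge1/4$ and $b\ge4$,

$$t_K\ge4^{-1-K_0/s}\ge2^{-2-b/4}\ge2\epsilon. \tag{5.3}$$

Part (b) follows from (5.3) and Theorem 3.1, because $0<\|x^*\|\le\sqrt s\le\sqrt n$.

Each of the last $s$ tables has one position. For these tables $\rho_k=1$, and the block $x_k^*$ has a single nonzero component $t_k$, whose index is the value of the circuit. Thus (c) holds for the constraint $x_K(1)\ge0$. For (d), define

$$\psi(x)=\sum_{k=K_0+1}^K\bigl(x_k(1)-x_k(0)\bigr).$$

Then $\psi(x^*)$ has the required sign, and (5.3) shows that its absolute value is at least $2\epsilon s$. If $x$ satisfies (1.2), then

$$|\psi(x)-\psi(x^*)|\le\sqrt{2s}\,\epsilon\|x^*\|\le\sqrt2\,\epsilon s<2\epsilon s.$$

Hence $\psi(x)$ has the same sign.

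It remains to check the cost of the construction. The number $n$ is quasi-polynomial in $N$, and the sequence of operations in the chain depends only on $T$, $m$, $s$ and $q$. The field $F$ can be constructed by exhaustive search in work space $\operatorname{polylog}N$, and its operations take one round. The circuit enters only through the multipliers $\varphi(d)\cdot y(r)$ of Lemma 5.1. These are sums of at most $W^3$ products of $O(m)$ field elements, so they can all be computed in one round.

The coefficients of the quadratic forms $|Aw-Bw'|^2$ are rational, because $\nu$ enters them only through $\nu^2$. They are obtained by matrix multiplication from the explicit formulas of Section 4. Finally, $c$ requires only the code of $v_0$ and the powers $t_k$. Each of these computations takes one round, and all the links are treated in parallel. $\square$

## 6. Bounds on the number of iterations

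Theorems 2.1 and 5.3 reduce the minimization problem and the evaluation problem to each other. In this section we use them to bound the speed of convergence and of identification.

The *identification problem*, with parameter $\kappa$, asks for the active set $\{i:x_i^*=0\}$ of (1.1) under the assumption that

$$x_i^*+\partial_if(x^*)\ge\|x^*\|/n^2>0,\qquad1\le i\le n. \tag{6.1}$$

This is a quantitative form of the nondegeneracy assumption of Burke, Moré and Toraldo (1990). It ensures that the difficulty does not come from exponentially small components or multipliers.

**Theorem 6.1.** *The following statements are equivalent.*

(a) *For some $\theta<1$, the minimization problem with $\epsilon=1/16$ can be solved in $\kappa^{\theta/2}$ rounds.*

(b) *For some $\theta<1$, the identification problem can be solved in $\kappa^{\theta/2}$ rounds.*

(c) *For some $\theta<1$, the minimization problem with $\kappa=260$ can be solved in $(\log(1/\epsilon))^\theta$ rounds.*

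(d) *For every $\theta>0$, the evaluation problem can be solved in $T^\theta$ rounds.*

(e) *For every $\theta>0$, the minimization problem can be solved in $(\sqrt\kappa\log(1/\epsilon))^\theta$ rounds.*

*If (H) holds, all five statements are false.*

**Proof.** Consider an instance of the evaluation problem with size bound $N$, so that $T,W\le N$. For a sufficiently large integer constant $C'$, condition (5.2) holds for each of the choices

$$b=4,\quad\kappa=\bigl(C'T\lceil\log N\rceil^2\bigr)^2,\qquad\text{and}\qquad\kappa=260,\quad b=C'T\lceil\log N\rceil. \tag{6.2}$$

In both cases Theorem 5.3 produces a problem of quasi-polynomial size in one round. With the first choice this problem satisfies (6.1), because $n\ge16$. Thus each of (a), (b) and (c) solves the evaluation problem in $T^\theta$ rounds for some $\theta<1$, and Lemma 2.2 gives (d).

Assume (d). Theorem 2.1 provides a circuit of depth $\sqrt\kappa\log(1/\epsilon)\operatorname{polylog}N$ for the minimization problem. Evaluating its output bits in parallel by (d) gives (e).

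Statement (e) contains (a) and (c). To obtain (b), compute $x$ satisfying (1.2) with $1/(32N^2)<\epsilon\le1/(16N^2)$. Then (6.1) implies that $x_i^*=0$ if and only if $x_i\le\|x\|/(2n^2)$. This proves the equivalence.

Finally, a polynomial time computation on an input of length $N$ can be written, in one round, as a layered circuit with $T,W\le N^{O(1)}$. If (d) holds, this circuit can be evaluated in $N^\theta$ rounds, and hence in work space $N^\theta\operatorname{polylog}N$, for every $\theta>0$. This contradicts (H). $\square$

**Corollary 6.2.** *Assume (H). Consider a parallel iterative method for the identification problem, or for the minimization problem with $\epsilon=1/16$.*

(a) *There is no $\delta>0$ such that the method solves every instance within $\kappa^{1/2-\delta}\operatorname{polylog}N$ iterations.*

(b) *The method does not solve all instances with $\kappa\le n$ within $2^{o(\sqrt{\log n})}\operatorname{polylog}N$ iterations.*

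**Proof.** Since $k$ iterations take $k$ rounds, part (a) follows from Theorem 6.1.

For (b), take a polynomial time problem and an input of length $L$. Apply Theorem 5.3 to the corresponding circuit, with the first choice in (6.2). Then $\kappa\le n$, and both $\log n$ and the logarithm of the size of the quadratic program are $O(\log^2L)$. The iteration bound in (b) is therefore $L^{o(1)}$.

For any $\theta>0$ and all large $L$, the answer could then be read from the state after $\lceil L^{\theta/2}\rceil$ iterations. It could thus be computed in work space $O(L^\theta)$, contrary to (H). $\square$

Under (H), Corollary 6.2 gives a worst-case lower bound on the index at which the active constraints are identified in Theorem 7.2 of Burke, Moré and Toraldo (1990). It applies to every implementation of their method whose iterations take one round, however the Cauchy point, the step, and the radius are chosen. On problems that satisfy (6.1), accelerated gradient projection followed by thresholding finds the active set in $O(\sqrt\kappa\log(\kappa n))$ iterations. The exponent $1/2$ is therefore exact.

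Bounds that are polylogarithmic in $n$, $\kappa$ and $1/\epsilon$ are excluded by a more familiar hypothesis. The proof of part (b) shows that such a bound would place every polynomial time problem in polylogarithmic space. By padding, this would imply that $\mathrm{PSPACE}=\mathrm{EXP}$.

The result also applies without strict convexity. If $0\preceq Q\preceq I$, accelerated gradient projection finds $x\ge0$ with $f(x)-f(x^*)\le\tau\|x^*\|^2$ in $O(\tau^{-1/2})$ iterations. An algorithm for this task, applied to (1.1) with objective $f/\kappa$ and $\tau=1/(512\kappa)$, achieves (1.2) with $\epsilon=1/16$. Under (H), this exponent is therefore also optimal among parallel iterative methods whose iteration bounds depend only polylogarithmically on $N$.

Finally, $Q$ does not depend on the input of the circuit. Suppose that statement (a) of Theorem 6.1 could be achieved after an arbitrary preprocessing of $Q$, such as a search for factorizations or preconditioners, whose result has polynomial size. That result could be built into the algorithm. Every circuit of size $S$ and depth $T$ would then be equivalent to one of quasi-polynomial size and depth $T^\theta\operatorname{polylog}S$, for some $\theta<1$.
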